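# Label-Free Sensor Calibration Under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

We study how to set the thresholds of costly sensors, decide which sensors to consult, and combine their answers when the true label is never revealed. Hanawal, Wang, Saligrama and Szepesvári [1] pose the calibration problem without solving it, and point to the crowdsourcing model as an alternative to their dominance assumption.

We determine the minimax regret in a nonparametric form of that model. There are $K$ conditionally independent sensors with bounded densities and monotone likelihood ratios, at least three sensors are informative, and neither label is rare. Against the best adaptive use of the sensors, the regret over $T$ rounds is of order $K^{2/7}T^{5/7}$, up to logarithmic factors. In the same model, true labels would reduce the worst-case budget of offline calibration by at most logarithmic factors.

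The vectors $(y_t,X_t^1,\dots,X_t^K)\in\{0,1\}\times[0,1]^K$ are i.i.d. with unknown law. Here $y_t$ is the label and $X_t^i$ is the measurement of sensor $i$, which has a known cost $c_i\in[0,1]$. Within round $t$, the learner repeatedly takes one of two actions:

- Read a sensor $i$ not yet read in this round, at a threshold $\eta\in[0,1]$. This costs $c_i$ and reveals only the *alarm* bit $\mathbf 1\{X_t^i>\eta\}$.
- Stop and predict $y_t$. A wrong prediction costs 1, and this loss is not observed.

A *strategy* $\sigma$ is a deterministic decision tree of such actions, and $L(\sigma)$ is its expected loss in one round. Each sensor and threshold may depend on the bits already seen. Sensors may be read in any order, except in the *cascade* variant, where the order is $1,2,\dots,K$.

*Optimal strategy in hindsight:* Let $L^*=\inf_\sigma L(\sigma)$. A policy $\pi$ chooses $\sigma_t$ from past feedback, possibly at random. Its regret is
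$$R_T(\pi)=\mathbb E\sum_{t=1}^T\big(L(\sigma_t)-L^*\big).\tag{1}$$
This benchmark is at least as strong as the best single device at its best threshold.

*Assumptions:* Let $p=\Pr\{y_t=1\}$ and $S_i^y(\eta)=\Pr\{X_t^i>\eta\mid y_t=y\}$. Fix known constants $\kappa\in(0,1/8]$ and $B\ge4$.

- **(A1)** Given $y_t=y$, the measurements are independent and have densities $f_i^y\le B$.
- **(A2)** The ratio $f_i^1/(f_i^0+f_i^1)$ is nondecreasing where it is defined.
- **(A3)** We have $p\in[\kappa,1-\kappa]$, and at least three sensors, of unknown identity, satisfy $\max_\eta(S_i^1-S_i^0)(\eta)\ge\kappa$.

The minimax regret is $R_T^*=\sup_{c}\inf_\pi\sup R_T(\pi)$, where the inner supremum is over laws satisfying (A1)–(A3). Constants in $O(\cdot)$ may depend on $\kappa$, while those in $\Omega(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides powers of the logarithms of $K,B,T$ and $1/\varepsilon$. We write $\bar q=\min\{q,1-q\}$.

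*Reduction to concave curves:* The *alarm rate* $Q_i=pS_i^1+(1-p)S_i^0$ is $B$-Lipschitz and decreases from 1 to 0. Since both $S_i^y$ are monotone,
$$|S_i^y(\eta)-S_i^y(\eta')|\le|Q_i(\eta)-Q_i(\eta')|/\kappa.\tag{2}$$
The pair $S_i=(S_i^0,S_i^1)$ is therefore a function $S_i[q]$ of the alarm rate $q$. With $D_i(q)=S_i^1[q]-S_i^0[q]$,
$$S_i^1[q]=q+(1-p)D_i(q),\qquad S_i^0[q]=q-pD_i(q).\tag{3}$$
The derivative of $pS_i^1[q]$ is the posterior probability of label 1 at the threshold, which is nonincreasing in $q$ by (A2). Hence $D_i$ is concave. It vanishes at 0 and 1, so it is nonnegative.

## II. Algorithm and Regret Bounds

Let $Z_1,Z_2,Z_3$ be bits of distinct sensors, and let $d_1,d_2,d_3>0$ be the corresponding values of $D$. By (A1), their covariances and third joint central moment are
$$C_{jk}=p(1-p)d_jd_k,\qquad C_{123}=p(1-p)(1-2p)d_1d_2d_3.$$
Put $r=C_{123}/\sqrt{C_{12}C_{13}C_{23}}$ and $G_j=p(1-p)d_j$. Then
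$$p=\frac12\Big(1-\frac r{\sqrt{r^2+4}}\Big),\qquad G_1=\sqrt{p(1-p)C_{12}C_{13}/C_{23}},\tag{4}$$
and similarly for $G_2$. A bit $Z$ of any other sensor $i$, at alarm rate $q$, satisfies
$$D_i(q)=\operatorname{Cov}(Z,Z_1)/G_1.\tag{5}$$
For the sensor that produces $Z_1$, we use $Z_2$ and $G_2$ instead.

The algorithm, Label-Free Calibration (LFC), takes an accuracy $\varepsilon$. With $C_0,C_1$ large constants depending on $\kappa$, it sets
$$w_i=c_i+\frac1K,\quad \omega_i(q)=w_i+\sqrt{w_i\bar q},\quad \ell=C_0\log\frac{KB}\varepsilon,\quad n_i=\Big\lceil\frac{\ell}{\varepsilon^2w_i}\Big\rceil .$$
Expensive sensors get fewer samples, because a good strategy cannot read many of them. There are two subroutines.

- **Locate$(i,q)$** bisects $[0,1]$ for $\lceil\log_2(BK/\varepsilon)\rceil$ steps. Each step takes $n_i$ fresh readings at the midpoint and keeps the right half exactly when the alarm frequency exceeds $q$. An endpoint $\eta_q$ of the final interval is returned.
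- **Probe$(i,q)$** calls Locate$(i,q)$, then reads sensor $i$ at $\eta_q$ together with its reference bit for $n_i$ rounds. Substituting empirical quantities in (5) and (3) gives $\hat D_i(q)$ and $\hat S_i(\eta_q)$. The latter is clipped to $[0,1]^2$.

---

**Algorithm 1** LFC

1. Call Locate$(i,1/2)$ for every $i$. Read all sensors at these thresholds for $\lceil C_1\ell\rceil$ rounds. Take as references $Z_1,Z_2,Z_3$ the triple whose smallest empirical pairwise covariance is largest.
2. Read the references for $\lceil\ell/\varepsilon^2\rceil$ rounds. Estimate $p,G_1,G_2$ by (4).
3. For each sensor $i$ and each $a=\frac14,\frac18,\dots$, ending with the first $a\le\varepsilon/K$, treat the block $[a,2a]$ as follows.
   - Probe $a$ and set $\nu=C_1\varepsilon\big(\omega_i(a)+\max\{\hat D_i(a),0\}\big)$.
   - Starting with the whole block, probe the endpoints and midpoint of the current interval $[u,v]$.
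   - If $\hat D_i(\frac{u+v}2)-\frac12(\hat D_i(u)+\hat D_i(v))>3\nu$, recurse on both halves. Otherwise accept the interval.

   Treat the mirrored blocks $[1-2a,1-a]$ symmetrically.
4. Form the estimated model $\hat{\mathcal M}$ on the probed thresholds and the trivial thresholds $0,1$. Return the strategy $\sigma_\Lambda(\hat{\mathcal M})$ of Section II-A, with $\Lambda=\log(1/\varepsilon)$.

If an estimate is undefined, or the number of probes exceeds the bound of Lemma 3, return the strategy that predicts 0 at once.

---

**Theorem 1:** Under (A1)–(A3), for all $T\ge K\ge3$,
$$\Omega\big(K^{2/7}T^{5/7}\big)\le R_T^*\le\tilde O\big(K^{2/7}T^{5/7}\big).$$
For cascades with $\sum_ic_i\le1$ the same upper bound holds, and the lower bound $\Omega(T^{5/7})$ holds when $K=3$.

A *calibration procedure* interacts with the sensors and then returns a strategy $\hat\sigma$. Its *budget* is the worst-case value of its number of rounds plus its total sensing cost.

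**Theorem 2:** Assume (A1)–(A3), and let $\varepsilon$ be below an absolute constant. For every cost vector, budget $\tilde O(K\varepsilon^{-5/2})$ suffices to guarantee $\mathbb E L(\hat\sigma)\le L^*+\varepsilon$. For some cost vector, budget $\Omega(K\varepsilon^{-5/2})$ is necessary, even if the true label is revealed for free after every round.

### A. Stability of the Optimal Strategy

A *model* $\mathcal M$ consists of a prevalence $p\in(0,1)$, finitely many *tests* for each sensor, and outcome laws $P_e^0,P_e^1$ for each test $e$. Outcomes are either bits or, for use in Section III, points of $[0,1]$ with densities satisfying (A2). Sensors are conditionally independent, and the rules and costs of a round are as before.

Let $h_e=1-\int\sqrt{dP_e^0\,dP_e^1}$ be the squared Hellinger distance of test $e$. Consider the strategies that stop once the sum of $h_e$ over the performed tests reaches $\Lambda$. Let $\sigma_\Lambda(\mathcal M)$ be the best of these, found by backward induction with ties resolved in favor of stopping. Its state is $(U,\rho)$, where $U$ lists the tests performed and $\rho$ is the posterior of label 1.

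For $s=(s^0,s^1)\in[0,1]^2$, define
$$\tau_i(s)=w_i+\sqrt{w_i\min\{s^0+s^1,\,2-s^0-s^1\}}+|s^1-s^0|.$$
We write $\|\cdot\|$ for the maximum norm. Since $\sqrt{2wx}\le w+x/2$,
$$\tau_i(s)\le2\tau_i(s')+3\|s-s'\|.\tag{6}$$

A model $\mathcal M'$ with the same tests is *$\varepsilon$-close* to $\mathcal M$ if $|p'-p|\le\varepsilon$ and $\|s'-s\|\le\varepsilon\tau_i(s)$. Here $s,s'$ are the pairs of conditional probabilities that the two models give to any event $\{\text{outcome}>x\}$ of any test of sensor $i$. If $\varepsilon\le1/9$, then by (6) $\mathcal M$ is in turn $3\varepsilon$-close to $\mathcal M'$.

**Lemma 1:** There is an absolute constant $C$ with the following property. If $K\ge3$, $\Lambda\ge1$, $\varepsilon\log K\le1/C$ and $\mathcal M'$ is $\varepsilon$-close to $\mathcal M$, then
$$L_{\mathcal M'}(\sigma_\Lambda(\mathcal M))\le L^*_{\mathcal M}+e^{-\Lambda}+C\varepsilon\Lambda\log K.$$
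This holds for free order and for cascades.

*Proof:*

*Step 1: truncation costs little.* Cut any strategy when $\sum h_e$ reaches $\Lambda$, and there predict the more probable label. The sensing cost does not increase. Let $P^0,P^1$ be the resulting laws of the transcript, and let $E$ be the event of a cut. The added error is at most $\int_E\sqrt{dP^0dP^1}$.

The measure $\sqrt{dP^0dP^1}$ equals $\prod_e(1-h_e)$, taken over the performed tests, times a probability measure. That probability measure draws each outcome from the normalization of $\sqrt{dP_e^0dP_e^1}$, chosen arbitrarily if $h_e=1$. On $E$ the product is at most $e^{-\Lambda}$. Hence $\sigma=\sigma_\Lambda(\mathcal M)$ satisfies $L_{\mathcal M}(\sigma)\le L_{\mathcal M}^*+e^{-\Lambda}$.

*Step 2: continuation losses are bounded and monotone.* Fix $U$. Let $V^y(\rho)$ be the expected remaining loss in $\mathcal M$, given label $y$, when $\sigma$ continues from $(U,\rho)$. Stopping is always allowed, so
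$$(1-\rho)V^0(\rho)+\rho V^1(\rho)\le\bar\rho .$$
At $\rho\in\{0,1\}$ the strategy stops. It follows that $V^y\in[0,1]$.

For $\rho<\rho'$, put $x_y=V^y(\rho')-V^y(\rho)$. The permitted continuations depend only on $U$, so optimality at both posteriors gives
$$(1-\rho)x_0+\rho x_1\ge0\ge(1-\rho')x_0+\rho'x_1 .$$
Thus $x_0\ge0\ge x_1$.

The updated posterior is monotone in the outcome of a test. This is trivial for bits and follows from (A2) otherwise. We extend the update monotonically to outcomes that are impossible in $\mathcal M$. Consequently, at every state, the next value of $V^y$ is a monotone function $f$ of the outcome, with values in $[0,1]$.

*Step 3: one test.* Fix $y$, a test $e$ of sensor $i$, and such an $f$. Write $P,P'$ for the outcome laws given $y$ in the two models. Let $b^2=w_i+2h_e$ and $v^2=\operatorname{Var}_{P'}f$. We claim that
$$|P'f-Pf|\le23\varepsilon(\log K)(v^2+b^2).\tag{7}$$

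Let $s,s'$ be the pairs for the event $\{f>x\}$. The function $\tau_i$ is unchanged by complementing the event, so we may assume $s^y\le1/2$. Data processing gives $|\sqrt{s^1}-\sqrt{s^0}|\le\sqrt{2h_e}$. Therefore
$$\tau_i(s)\le w_i+\big(\sqrt{w_i}+\sqrt{2h_e}\big)\big(2\sqrt{s^y}+\sqrt{2h_e}\big)\le3b\sqrt{s^y}+3b^2.$$

Put $\xi=|s'^y-s^y|$ and $m(x)=\min\{P'(f>x),P'(f\le x)\}$. We have $s^y\le m(x)+\xi$ and $3\varepsilon b\sqrt\xi\le\xi/2+9\varepsilon^2b^2/2$. For $\varepsilon\le1/9$ this gives
$$\xi\le6\varepsilon b\sqrt{m(x)}+8\varepsilon b^2.$$

By Chebyshev's inequality, $\sqrt{m(x)}\le\min\{1,v/|x-P'f|\}$. Splitting the integral at distance $K^{-1/2}\le b$ from $P'f$ gives $\int_0^1\sqrt{m(x)}\,dx\le2b+v\log K$. Integrating the bound on $\xi$ over $x$ yields $|P'f-Pf|\le6\varepsilon bv\log K+20\varepsilon b^2$, which implies (7).

*Step 4: all tests.* Run $\sigma$ in $\mathcal M'$ given label $y$, with expectation $\mathbb E'$. Let $V_k$ be the value of $V^y$ after $k$ tests, so that its final value is the indicator of an error. For the $k$th test, let $c_{(k)}$ be its cost, and let $d_k=P'f-Pf$, $v_k$, $b_k$ be as in Step 3. Then
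$$\mathbb E'[V_k\mid\text{past}]=V_{k-1}-c_{(k)}+d_k.$$
Put $A=\mathbb E'\sum_k|d_k|\le K$. Summing over $k$ shows that the expected loss given $y$ is at most $V_0+A$. In particular $\mathbb E'\sum_kc_{(k)}\le1+A$.

Squaring is 2-Lipschitz on $[0,1]$, so
$$v_k^2\le\mathbb E'[V_k^2\mid\text{past}]-V_{k-1}^2+2c_{(k)}+2|d_k|.$$
Telescoping gives $\mathbb E'\sum_kv_k^2\le3+4A$. Every path has at most $K$ tests and satisfies $\sum h_e\le\Lambda+1$, so $\mathbb E'\sum_kb_k^2\le A+2\Lambda+4$. By (7),
$$A\le23\varepsilon(\log K)(7+2\Lambda+5A).$$
If $\varepsilon\log K\le1/230$, then $A\le414\,\varepsilon\Lambda\log K$. Finally we average over $y$. Since $V_0\in[0,1]$, replacing $p$ by $p'$ adds at most $\varepsilon$. ∎

Applying Lemma 1 in both directions gives a plug-in bound. Let $\Lambda=\log(1/\varepsilon)$, let $\varepsilon\log K$ be small enough, and let $\hat{\mathcal M}$ be $O(\varepsilon)$-close to $\mathcal M$. Then
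$$L_{\mathcal M}(\sigma_\Lambda(\hat{\mathcal M}))\le L^*_{\hat{\mathcal M}}+\tilde O(\varepsilon)\le L^*_{\mathcal M}+\tilde O(\varepsilon).\tag{8}$$

### B. Regret Analysis

In this subsection $\varepsilon\log K$ is below a small constant depending on $\kappa$. We drop the index $i$ and write $\tau[q]=\tau(S[q])$. By (A3),
$$\omega(q)+D(q)\le\tau[q]\le\kappa^{-1/2}\big(\omega(q)+D(q)\big).$$

By Bernstein's inequality, the frequency of an event of probability $q$ in $n$ fresh rounds has error $O(\sqrt{\bar q\ell/n}+\ell/n)$, except with probability $2e^{-\ell}$. For $n=n_i$ this error is $O(\varepsilon\omega(q))$. LFC computes a number of frequencies polynomial in $K$, $1/\varepsilon$ and $\log B$. So all these bounds hold together with probability at least $1-\varepsilon/K$. Lemmas 2 and 3 are stated on this event.

**Lemma 2:** We have $|\hat p-p|=O(\varepsilon)$, and every probe satisfies
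$$\|S(\eta_q)-S[q]\|=O(\varepsilon\omega(q)),\qquad|\hat D(q)-D(q)|=O(\varepsilon\tau[q]),$$
$$\|\hat S(\eta_q)-S(\eta_q)\|=O\big(\varepsilon\,\tau(S(\eta_q))\big).$$

*Proof:* Suppose a step of Locate moves the wrong way at a threshold of alarm rate $Q$. Then $x=|Q-q|$ satisfies $x=O(\varepsilon\omega(Q))=O(\varepsilon(\omega(q)+\sqrt{wx}))$, so $x=O(\varepsilon\omega(q))$. Thus the left endpoint always has rate at least $q-O(\varepsilon\omega(q))$, and the right endpoint has rate at most $q+O(\varepsilon\omega(q))$. At the end their rates differ by at most $\varepsilon/K$. Together with (2), this proves the first probe bound.

In particular, the thresholds of Step 1 have rates in $[1/4,3/4]$, where concavity gives $D\ge\frac14\max D$. By (A3), some triple has all covariances at least $\kappa^3/32$. Step 1 estimates covariances to within $\kappa^3/128$, so those of the chosen triple are at least $\kappa^3/64$. Hence $G_1,G_2\ge\kappa^3/64$, and the formulas (4) are Lipschitz near the true moments. So $p,G_1,G_2$ are estimated to within $O(\varepsilon)$.

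Now let $Z$ be a probed bit with rate $Q\le1/2$, and write
$$\operatorname{Cov}(Z,Z_1)=\Pr\{Z=Z_1=1\}-Q\Pr\{Z_1=1\}.$$
The first probability is at most $Q$, so both it and $Q$ are estimated with error $O(\varepsilon\omega(Q))$. The error in $\Pr\{Z_1=1\}$ is $O(\varepsilon\sqrt w)$ and is multiplied by $Q$. The covariance therefore has error $O(\varepsilon\omega(Q))$. For $Q>1/2$, apply this argument to $1-Z$.

By (5) and (3), the estimates of $D(Q)$ and $S(\eta_q)$ have error $O(\varepsilon\omega(Q)+\varepsilon D(Q))=O(\varepsilon\tau[Q])$. This is the third bound. The second follows from the same estimate, the first bound and (6). ∎

**Lemma 3:** Each block uses $O(\varepsilon^{-1/2})$ probes. For every $q\in[0,1]$, some convex combination of the true pairs at two probed or trivial thresholds is within $O(\varepsilon\tau[q])$ of $S[q]$.

*Proof:* By symmetry, consider a block $[a,2a]$. Concavity and $D(0)=D(1)=0$ give $D(a)/2\le D\le2D(a)$ on the block. They also show that the slopes of $D$ there lie in $[-D(a)/a,\,D(a)/a]$.

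Thus $\tau[q]$ varies by a bounded factor over the block. By Lemma 2, $\nu$ is within a factor 2 of $C_1\varepsilon(\omega(a)+D(a))$. For large $C_1$, every estimate $\hat D$ in the block has error at most $\nu$.

Call $D(\frac{u+v}2)-\frac12(D(u)+D(v))$ the *defect* of $[u,v]$. A split interval has defect above $\nu$, and an accepted interval has defect at most $5\nu$.

The defect is at most $(v-u)/4$ times the decrease in slope across the interval. So the defects at recursion depth $k$ sum to at most $2^{-k}D(a)/2$. The number of splits at that depth is therefore at most $\min\{2^k,O(2^{-k}/\varepsilon)\}$. Summing over $k$ gives $O(\varepsilon^{-1/2})$.

A concave function exceeds its chord by at most twice the defect. By (3), on an accepted interval, interpolating between $S[u]$ and $S[v]$ approximates $S[q]$ to within $10\nu$. Replacing these pairs by $S(\eta_u)$ and $S(\eta_v)$ adds $O(\varepsilon\omega(q))$.

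It remains to treat the interval next to 0, whose length is at most $\varepsilon w$. There all the pairs involved have entries $O(\varepsilon w)$, by (2) and Lemma 2. The interval next to 1 is symmetric. ∎

*Proof of the upper bounds in Theorems 1 and 2:*

*Accuracy.* Take a strategy with loss at most $L^*+\varepsilon$. It uses finitely many thresholds. Let $\mathcal M_1$ be the true model restricted to them. Let $\mathcal M_2$ replace each of these tests by the mixture from Lemma 3. Let $\mathcal M_3$ be the true model on the probed and trivial thresholds.

Lemma 1 gives $L^*_{\mathcal M_2}\le L^*_{\mathcal M_1}+\tilde O(\varepsilon)\le L^*+\tilde O(\varepsilon)$. Every strategy of $\mathcal M_2$ can be simulated by a mixture of strategies of $\mathcal M_3$, so $L^*_{\mathcal M_3}\le L^*_{\mathcal M_2}$. By Lemma 2, $\hat{\mathcal M}$ is $O(\varepsilon)$-close to $\mathcal M_3$. Hence (8) gives $L(\hat\sigma)\le L^*+\tilde O(\varepsilon)$. The failure event adds at most $(K+1)\varepsilon/K$ in expectation.

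*Budget.* The calls to Locate and Probe read sensor $i$ at most $\tilde O(\varepsilon^{-5/2}/w_i)$ times. Suppose $K_j$ sensors have $w_i\in(2^{-j},2^{1-j}]$, where $1\le2^j\le2K$. Divide them into batches of at most $2^j$ sensors, and run the sensors of a batch simultaneously. The sensor producing $Z_1$ is run separately.

Each such round costs at most 3, including the reference. The number of rounds is at most
$$\sum_j\big(K_j2^{-j}+1\big)\,\tilde O\big(2^j\varepsilon^{-5/2}\big)+\tilde O(K\varepsilon^{-5/2})=\tilde O(K\varepsilon^{-5/2}).$$
The remaining parts of Steps 1 and 2 have budget $\tilde O(K+\varepsilon^{-2})$. In a cascade with $\sum_ic_i\le1$, we follow the same schedule and read all sensors in every round. Rescaling $\varepsilon$ by logarithmic factors proves the upper bound of Theorem 2.

*Regret.* Run LFC and then play $\hat\sigma$ in all remaining rounds. The regret is $\tilde O(K\varepsilon^{-5/2}+T\varepsilon)$. Take $\varepsilon=(K/T)^{2/7}$. If this $\varepsilon$ violates the smallness condition, always predicting 0 has regret at most $T=\tilde O(T\varepsilon)$. ∎

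### C. Lower Bounds

A near-optimal strategy may read several sensors, so it might learn from their correlations at almost no cost. We construct an instance where this is impossible. It has a continuum of optimal strategies, and each perturbation improves some of them while leaving the feedback of all of them unchanged.

Consider a base instance $0$ and $M$ alternatives $\alpha$, all with the same costs. Let $\mathrm{KL}_\alpha(\sigma)$ be the divergence from the base law of one round's transcript to its law under $\alpha$. Call $\sigma$ *good* for $\alpha$ if $L_\alpha(\sigma)<L_\alpha^*+\Delta/2$.

**Lemma 4:** Suppose no strategy is good for more than $M/2$ alternatives.

(a) Suppose $\sum_\alpha\mathrm{KL}_\alpha(\sigma)\le C\Delta^2(L_0(\sigma)-L_0^*)$ for all $\sigma$. Then every policy has regret at least $\min\{T\Delta/8,\,M/(8C\Delta^2)\}$ on one of the instances.

(b) Suppose that, with the label appended to the transcript, $\sum_\alpha\mathrm{KL}_\alpha(\sigma)$ is at most $C\Delta^2$ times the expected sensing cost of $\sigma$ in the base instance. Then every procedure with budget at most $M/(8C\Delta^2)$ has expected excess loss at least $\Delta/8$ on some alternative.

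*Proof:* For (a), suppose the base regret is at most $M/(8C\Delta^2)$. By the chain rule, the divergence of the whole history is at most $1/8$ on average over $\alpha$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F_\alpha$ be the fraction of rounds whose strategy is good for $\alpha$. The average of $\mathbb E_0F_\alpha$ is at most $1/2$, so $\mathbb E_\alpha F_\alpha\le3/4$ for some $\alpha$. On that alternative the regret is at least $T\Delta/8$. For (b), use the same argument with $F_\alpha=\mathbf 1\{\hat\sigma\text{ is good for }\alpha\}$. ∎

*The base instance:* Set $p=1/8$, $c=1/4$, $\gamma=1/50$ and $G=1/64$.

Sensors $2,\dots,K$ are identical *confirming* sensors of cost $c$. We rescale their measurements to $[-1,2]$. For thresholds $\theta\in[0,1]$, their false-alarm and miss probabilities are
$$a(\theta)=\gamma(1-\theta)^2,\qquad b(\theta)=\gamma\theta^2.$$
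The remaining mass is uniform on $[-1,0]$ under label 0 and on $[1,2]$ under label 1. If label 1 has probability $\rho$, the error of the bit is
$$(1-\rho)a(\theta)+\rho b(\theta)=\gamma\rho(1-\rho)+\gamma(\rho+\theta-1)^2.\tag{9}$$

Sensor 1 is a free *screen* whose measurement is marginally uniform. At alarm rate $q$, the probability of an alarm together with label 1 is
$$z(q)=\min\{q/2,\ p,\ \zeta(q)\},\qquad \zeta(q)=\min_{\theta\in[0,1]}\frac{G+(c+a(\theta))q}{1+a(\theta)-b(\theta)}.\tag{10}$$
The function $z$ is concave, has slopes in $[0,1/2]$, and satisfies $z(0)=0$ and $z(1)=p$. It therefore defines a sensor satisfying (A2). On $[0,1]$, all densities in the instance are at most 4.

For $\rho\in[2/5,1/2]$, put
$$q_\rho=\frac G{\rho-c-\gamma\rho(1-\rho)}\in\Big[\frac1{16},\frac18\Big].$$
By (9), $\zeta(q_\rho)=\rho q_\rho$, and hence $z(q_\rho)=\rho q_\rho$. For $\rho=1/2$ this gives $D_1(q_\rho)\ge3/14$. Confirming sensors have $S^1-S^0=1-\gamma$ at $\theta=0$. So (A3) holds.

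Let $\sigma_{i,\rho}$ read the screen at rate $q_\rho$ and predict 0 if there is no alarm. After an alarm, it predicts the bit of sensor $i$ at $\theta=1-\rho$. Its loss is
$$p-\rho q_\rho+q_\rho\big(c+\gamma\rho(1-\rho)\big)=p-G.\tag{11}$$

To compare with all other strategies, define
$$W(u,z)=\min\Big\{z,\ u,\ \min_{\theta\in[0,1]}\big[(c+a(\theta))u+(c+b(\theta))z\big]\Big\}.$$
This function is homogeneous, concave and 1-Lipschitz in the $\ell_1$ norm. Write
$$W(\rho)=W(1-\rho,\rho)=\min\{\bar\rho,\ c+\gamma\rho(1-\rho)\}.$$
A confirming reading takes the posterior $\rho$ to a random $\rho'$. Its *slack* is $g=c+\mathbb EW(\rho')-W(\rho)$, where for a reading with pair $s$,
$$\mathbb EW(\rho')=W\big((1-\rho)s^0,\rho s^1\big)+W\big((1-\rho)(1-s^0),\rho(1-s^1)\big).\tag{12}$$

**Lemma 5:** In the base instance, every slack is nonnegative and the following hold.

(a) If $\bar\rho\le1/8$, then $g\ge1/8$.

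(b) If $\bar\rho>1/8$ and $\theta\in[0,1]$, then both outcomes have $\overline{\rho'}\le1/8$, and $g\ge\gamma(\rho+\theta-1)^2$.

(c) We have $L_0^*=p-G$. Every strategy that starts with the screen satisfies $L_0(\sigma)-L_0^*\ge\mathbb E_0\sum g$, where the sum is over its confirming readings.

*Proof:* Part (a) follows from $g\ge c-\bar\rho$.

In (b), the posterior odds that the bit is wrong are at most $7\gamma/(1-\gamma)=1/7$. So $W(\rho')$ is the posterior error of the bit, and $\mathbb EW(\rho')$ equals (9). The bound follows from $W(\rho)\le c+\gamma\rho(1-\rho)$.

A threshold outside $[0,1]$ has a pair $s$ that is a convex combination of the pair at $\theta=0$ or $\theta=1$ and that of a constant bit. A constant bit has slack $c$. Concavity of (12) in $s$ then shows that every slack is nonnegative.

For (c), read the screen at rate $q$, and let $\rho_1$ be the resulting posterior. The inequalities $z(q)\le q/2$ and $z(q)\le\zeta(q)$ give $W(q-z(q),z(q))\ge z(q)-G$. Without an alarm the posterior is at most $p$, so that outcome contributes $p-z(q)$. Thus $\mathbb EW(\rho_1)\ge p-G$.

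Stopping at posterior $\rho$ has expected error at least $W(\rho)$. Telescoping therefore gives $L_0(\sigma)\ge p-G+\mathbb E_0\sum g$. A strategy that stops at once loses at least $1/8$, and one that starts with a confirming sensor loses at least $1/4$. With (11), this proves (c). ∎

*The alternatives:* Divide the window $[1/2,3/5]$ into $J\ge320$ equal open cells. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\chi(1/2)=1$. Let $\delta=\beta J^{-2}$, where $\beta$ is a small absolute constant. Let $\psi_j$ be $\delta\chi$ with its argument rescaled to cell $j$.

Alternative $\alpha=(i,j)$, for $i\ge2$, changes only sensor $i$:
$$a_\alpha(\theta)=a(\theta)-(1-\theta)\psi_j(\theta),\qquad b_\alpha(\theta)=b(\theta)-\theta\psi_j(\theta).\tag{13}$$
The function $\psi_j$ and its first two derivatives are $O(\beta)$. For small $\beta$, on the window, the density $-a_\alpha'$ stays positive and decreasing, and $b_\alpha'$ stays positive and increasing. So (A1)–(A3) still hold. There are $M=(K-1)J$ alternatives.

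The direction in (13) is chosen so that, at posterior $\rho$, the alarm probability changes by exactly
$$\psi_j(\theta)\,(\rho+\theta-1).\tag{14}$$
This vanishes for every strategy $\sigma_{i,\rho}$. The square of the factor $\rho+\theta-1$ is what the learner pays in Lemma 5(b).

*Proof of the lower bounds in Theorems 1 and 2:* Put $\Delta=\delta/40$. An *$\alpha$-reading* is a reading of sensor $i$ with threshold in cell $j$. Let $N$ be the number of confirming readings in a round.

*Information.* Let $r_\alpha$ be the ratio of a transcript's probability under $\alpha$ to its base probability. It equals 1 unless the transcript contains an $\alpha$-reading. If it does, let $o_y$ and $o'_y$ be the base and perturbed probabilities of that reading's bit given label $y$. Then
$$r_\alpha=\sum_y\Pr\nolimits_0\{y\mid\text{transcript}\}\,o'_y/o_y.$$
In the window, $o_y\ge4\gamma/25$ and $|o_y'-o_y|\le\delta$. Hence $|r_\alpha-1|\le C\delta\le1/2$, with $C=25/(4\gamma)$.

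Suppose the $\alpha$-reading is the last reading of the round and is made at posterior $\rho$. Then $r_\alpha$ is the ratio of the two predictive probabilities of its bit. By (14), $|r_\alpha-1|\le C\delta|\rho+\theta-1|$.

Give each reading in the window the weight $(\rho+\theta-1)^2$ if it is last, and weight 1 otherwise. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$\sum_\alpha\mathrm{KL}_\alpha(\sigma)\le\sum_\alpha\mathbb E_0(r_\alpha-1)^2\le C^2\delta^2\,\mathbb E_0[\text{total weight}].\tag{15}$$

If $\sigma$ starts with a confirming sensor, the total weight is at most $N$. In that case $N\ge1$, so $L_0(\sigma)-L_0^*\ge\mathbb E_0N/4-1/8\ge\mathbb E_0N/8$.

If $\sigma$ starts with the screen, Lemma 5 bounds each weight by a slack:

- A reading at $\bar\rho\le1/8$ has weight at most 8 times its own slack.
- A last reading at $\bar\rho>1/8$ has weight at most 50 times its own slack.
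- Any other reading in the window is followed by a confirming reading at $\overline{\rho'}\le1/8$. Its weight is at most 8 times the slack of that next reading.

So for every strategy, the expected total weight is at most $58(L_0(\sigma)-L_0^*)$. This verifies the condition in Lemma 4(a).

If the label is revealed, we still have $|r_\alpha-1|\le C\delta$, and $r_\alpha=1$ without an $\alpha$-reading. So $\sum_\alpha\mathrm{KL}_\alpha(\sigma)\le C^2\delta^2\mathbb E_0N$. The sensing cost is $N/4$, which verifies the condition in Lemma 4(b).

*Good strategies.* Let $\theta$ be the center of cell $j$. Under $\alpha$, the loss of $\sigma_{i,1-\theta}$ decreases by $2q_{1-\theta}\,\theta(1-\theta)\delta\ge\Delta$. A strategy $\sigma$ that is good for $\alpha$ therefore has $L_\alpha(\sigma)<L_0^*-\Delta/2<1/8$. In particular, it starts with the screen.

Let $u_\alpha$ be the probability that $\sigma$ makes an $\alpha$-reading. It is the same under $0$ and $\alpha$, because the two laws agree until that reading. By (12), the slack of an $\alpha$-reading under $\alpha$ is at least $-2\delta$. All other slacks are unchanged as functions of the posterior. The telescoping argument of Lemma 5(c) gives
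$$L_\alpha(\sigma)\ge L_0^*-2\delta u_\alpha .$$
Thus a good strategy has $u_\alpha\ge1/160$.

It also has $\mathbb E_\alpha N\le1/2$, and hence $\mathbb E_0N\le1$, because $r_\alpha\ge1/2$. Since $\sum_\alpha u_\alpha\le\mathbb E_0N$, no strategy is good for more than $160\le M/2$ alternatives.

*Conclusion.* Lemma 4(a) gives regret $\Omega(\min\{TJ^{-2},KJ^5\})$. Taking $J=320\lceil(T/K)^{1/7}\rceil$ proves the lower bound of Theorem 1.

For the cascade with $K=3$, the total cost is $1/2$. Perturb only sensor 2, so that $M=J$. The strategies $\sigma_{2,\rho}$ respect the order, and the proof is unchanged.

For Theorem 2, take the largest $J$ with $\Delta/8>\varepsilon$. Then $J$ has order $\varepsilon^{-1/2}$, and Lemma 4(b) requires budget $\Omega(KJ^5)=\Omega(K\varepsilon^{-5/2})$. ∎

## III. Extension to Score Feedback

Suppose now that reading sensor $i$ reveals $X_t^i$ itself. Strategies may be arbitrary measurable rules, so $L^*$ is the Bayes loss of the full sequential testing problem. The calibration budget then has the parametric order, although no smoothness is assumed.

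**Theorem 3:** Assume (A1)–(A3) and score feedback. For $T\ge K\ge3$, the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$. For small $\varepsilon$, the worst-case calibration budget is $\tilde\Theta(K\varepsilon^{-2})$, with or without labels.

*Proof:*

*Upper bound.* Run Steps 1 and 2 of LFC. Then collect $n_i$ measurements of each sensor together with its reference bit, using the same batches. The budget is $\tilde O(K\varepsilon^{-2})$.

Each of the families $\{X^i>\eta\}$, $\{X^i>\eta,Z_1=1\}$ and $\{X^i\le\eta,Z_1=1\}$ is nested. Apply Bernstein's inequality to its largest member and to the members whose probabilities are multiples of $1/n_i$, and sandwich the others. The frequency bounds then hold for all $\eta$ at once. The proof of Lemma 2 gives, for a constant $C_2$,
$$\|\hat S_i(\eta)-S_i(\eta)\|\le C_2\varepsilon\,\tau_i(S_i(\eta))\quad\text{for all }\eta.$$

Choose densities satisfying (A2) whose survival functions $\tilde S_i$ obey $\|\hat S_i-\tilde S_i\|\le2C_2\varepsilon\,\tau_i(\tilde S_i)$ everywhere. The true densities qualify with room to spare. We may therefore take the first qualifying pair from a fixed countable family whose survival functions are uniformly dense, which makes the choice measurable. If none qualifies, predict 0.

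By (6) and the triangle inequality, the resulting model is $O(\varepsilon)$-close to the true one. Thus (8) gives excess loss $\tilde O(\varepsilon)$. Taking $\varepsilon=(K/T)^{1/3}$ gives the regret bound.

*Lower bound.* Let $p=1/2$ and let all costs be $1/4$. Each measurement is uniform on the half of $[0,1]$ indicated by a bit that equals the label with probability $7/8$. In alternative $i$, this probability is $7/8+\Delta$ for sensor $i$, where $\Delta\le1/16$.

Let $N$ be the number of readings. Stopping at once loses $1/2$. A strategy that starts with an unperturbed sensor loses at least
$$\tfrac14\mathbb EN+\tfrac18\Pr\{N=1\}\ge\tfrac38+\tfrac18\mathbb E(N-1).$$
Hence $L_0^*=3/8$, while $L_i^*\le3/8-\Delta$. A strategy can be good only for the alternative that perturbs its first sensor.

A transcript with at most one reading has likelihood ratio 1, since every marginal is uniform. Otherwise $|r_i-1|\le8\Delta$, and $r_i=1$ unless sensor $i$ is read. Therefore
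$$\sum_i\mathrm{KL}_i(\sigma)\le64\Delta^2\,\mathbb E_0\big[N\mathbf 1\{N\ge2\}\big]\le1024\Delta^2\big(L_0(\sigma)-L_0^*\big).$$
With labels, the sum is at most $64\Delta^2\mathbb E_0N$. Apply Lemma 4 with $M=K$, taking $\Delta=(K/T)^{1/3}/16$ for regret and $\Delta=9\varepsilon$ for the budget. ∎

## IV. Relaxing the Assumptions

Two informative devices, the number considered first in [1], do not suffice. This remains so when it is known which device is more accurate.

**Proposition 1:** Suppose (A3) requires only two informative sensors. Then $R_T^*\ge3T/32$ under either feedback, even if it is known that $p=1/2$ and that sensor 2 is at least as accurate as sensor 1.

*Proof:* Use symmetric bit sensors as in Section III, with costs $0$ and $3/16$. Let any other sensors be pure noise. The error rates are $(3/8,0)$ in one instance and $(1/4,1/4)$ in the other. In both, the bits are unbiased and disagree with probability $3/8$, so all feedback has the same law.

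Suppose a strategy reads sensor 2 with probability $u$. In the first instance, $L^*=3/16$ and the strategy loses at least $3u/16+3(1-u)/8$. In the second, both bits together still have Bayes error $1/4$. So $L^*=1/4$ and the strategy loses at least $1/4+3u/16$. The two excess losses sum to at least $3/16$ in every round. ∎

Monotonicity of the likelihood ratio affects the exponent.

**Theorem 4:** Keep (A1), (A3) and bit feedback, and replace (A2) by the weaker condition $S_i^1\ge S_i^0$ for all $i$. For each fixed $K\ge3$, the minimax regret is $\tilde\Theta(T^{3/4})$.

*Proof:* For the lower bound, repeat Section II-C with $\delta=\beta/J$. The first derivative of $\psi_j$ is $O(\beta)$, so the perturbed densities remain valid and $S_i^1\ge S_i^0$. The rest of that proof does not use (A2). It gives regret $\Omega(\min\{T/J,J^3\})$, and we take $J$ of order $T^{1/4}$.

For the upper bound, constants may depend on $K$. Each $D_i$ is still nonnegative and $1/\kappa$-Lipschitz. In Step 1, locate all rates that are multiples of $\kappa^2/4$. Each informative sensor then has a located threshold with $D_i\ge\kappa/2$. Estimate the covariances of all pairs of these tests on distinct sensors, and choose the references as before.

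In Step 3, probe every multiple of $\varepsilon$. By (2) and $\tau_i\ge1/K$, every pair $S_i[q]$ is within $O(\varepsilon\tau_i[q])$ of a probed pair. Lemma 1 does not need (A2) for bits. So the excess loss is $\tilde O(\varepsilon)$ at budget $\tilde O(\varepsilon^{-3})$. Take $\varepsilon=T^{-1/4}$. ∎

## V. Relationship to Earlier Work

*Sensor selection.* The work that followed [1] uses sensors with fixed thresholds and competes with the best fixed stage of a cascade. It obtains regret $\tilde O(\sqrt T)$ under strong dominance and $\tilde O(T^{2/3})$ under weak dominance [2, 3]. Those assumptions are not comparable with (A1)–(A3). Here the thresholds, the order, the stopping rule and the final decision are all learned.

Finite partial monitoring games have regret exponent $0$, $1/2$, $2/3$ or $1$ [4]. Games with infinitely many outcomes can be constructed to have other exponents [5]. Theorem 1 shows that $5/7$ arises from calibration.

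*Crowdsourcing.* Assumption (A1) is the asymmetric model of Dawid and Skene [6] with real-valued measurements. Hall and Zhou [7] showed that three such measurements generally identify the class distributions and that two do not. Proposition 1 is a consequence of that kind of non-identifiability. The moment formulas (4) and (5) are standard; see Jaffe, Nadler and Kluger [8].

*Learning adaptive strategies.* For independent variables that are observed directly, bounds with optimal dependence on their number appear in [9, 10, 11]. The closest argument to Lemma 1 is that of Harada, Kawase and Sumita [11]. They integrate over level sets of continuation values and sum conditional variances, the latter as in [12].

With a hidden label, the error in one class distribution is governed by the variance of the mixture, which can be far larger than the variance within that class. Lemma 1 handles this by Hellinger truncation. It also tolerates errors proportional to $D_i$. That tolerance lets Lemma 3 use only $\tilde O(\varepsilon^{-1/2})$ thresholds per sensor and keeps the budget linear in $K$. Chen and Al Kontar [13] obtain the rate $T^{2/3}$ for sequential testing with discrete or Gaussian test outcomes, without threshold calibration.

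*Concave curves and lower bounds.* Adaptive bisection of concave curves is classical [14] and has been studied with noise [15]. The exponent $5/2$ also appears in learning a regular value distribution from price queries [16]. Hiding a small bump in a flat objective goes back at least to posted pricing [17]. Combining such bumps with costly exploration gives $T^{3/4}$ in bilateral trade [18]. What is specific to our lower bound is the screen (10), which creates a flat set of optima from concave curves, and the cancellation (14).

Our results concern information rather than computation, and we make no claim about the running time of Step 4. The dependence on $K$ is shown to be tight for freely ordered sensors under (A1)–(A3). It remains open for cascades and in the setting of Theorem 4.

---

[1] M. Hanawal, J. Wang, V. Saligrama, C. Szepesvári. Label prediction under partial monitoring. Manuscript.

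[2] M. Hanawal, C. Szepesvári, V. Saligrama. Unsupervised sequential sensor acquisition. AISTATS, 2017. See also arXiv:1610.05394.

[3] A. Verma, M. Hanawal, C. Szepesvári, V. Saligrama. Online algorithm for unsupervised sensor selection. AISTATS, 2019.

[4] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[5] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.

[6] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. Applied Statistics, 1979.

[7] P. Hall, X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. Annals of Statistics, 2003.

[8] A. Jaffe, B. Nadler, Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. AISTATS, 2015.

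[9] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT, 2021.

[10] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

[11] T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[12] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[13] Q. Chen, R. Al Kontar. Online learning of optimal sequential testing policies. arXiv:2509.03707, 2025.

[14] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing, 1992.

[15] M. Simchowitz, K. Jamieson, J. Suchow, T. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

[16] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Description complexity of regular distributions. EC, 2023.

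[17] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.

[18] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. Repeated bilateral trade against a smoothed adversary. COLT, 2023.
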